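# Bregman Range Search with Exact Containment Tests and Worst-Case Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen Cayton's algorithm for range search under a Bregman divergence in two ways. Its central step tests whether one Bregman ball contains another, and was established only under a curvature bound and for balls that avoid the boundary of the domain. We give a containment criterion that needs neither assumption. It decides containment for any two KL-balls in the $D$-dimensional probability simplex with either one line search or $O(D\log D)$ operations. For von Neumann balls of density matrices it needs one line search. For the Bernoulli divergence, with $D$ part of the input, we show that the problem is coNP-hard.

We then show that ball trees have linear worst-case query time even with exact tests, and we replace the balls by simplices in one higher dimension. For every fixed $D\ge2$ and every Bregman divergence, the resulting tree on $n$ points has size $O(n)$. After one evaluation of the generator and its gradient, it counts the points in any query ball in time $O(n^{1-1/D})$. The constants depend only on $D$. For each divergence, this bound is optimal among trees searched by inclusion and exclusion pruning.

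## 1 Introduction

A range query asks which points of a database lie within a given dissimilarity of a query point. Many statistical procedures need only the number of these points, or a sum over them. A hierarchical index serves such queries by accepting or rejecting whole groups of points at once.

Cayton [9] showed how to do this when the dissimilarity is a Bregman divergence. His index encloses each group in a Bregman ball, and accepts the group when that ball lies inside the query ball. Deciding this is a non-convex problem. His main result [9, Claim 1] reduces it to a line search, provided that the group's ball lies in the interior of the domain and that the Hessian of the conjugate generator is bounded below in norm.

The interior condition is restrictive. Take a histogram $\mu$ with $D+1$ bins, delete its lightest bin, and renormalize. The result has KL-divergence at most $\log(1+1/D)$ to $\mu$. Thus *every* KL-ball of radius at least $1/D$ reaches the boundary. In addition, the search comes with no bound on its running time, and [9] lists rigorous run-time guarantees as an open direction.

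We address both points. First, we characterize containment with no interior or curvature condition, even for an intersection of balls inside a union of balls. This yields fast exact tests for pairs of KL-balls and pairs of von Neumann balls. Unless P = NP, no polynomial-time test covers all Bregman divergences.

Second, in every fixed dimension $D\ge 2$, we construct a linear-size tree in which every query visits $O(n^{1-1/D})$ nodes. The generator need not be algebraic, decomposable or well conditioned. We prove a matching lower bound for pruning trees. The first result is meant for high dimensions. The second has constants that grow quickly with $D$.

## 2 Background

Throughout, $C\subset\mathbb R^D$ is convex with non-empty interior. The *generator* $f:C\to\mathbb R$ is continuous and strictly convex, has a closed epigraph, and is differentiable on $\operatorname{int}C$.

**Definition 1.** *For $x\in C$, $\mu\in\operatorname{int}C$ and $R>0$, the Bregman divergence and the Bregman ball are*
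$$d_f(x,\mu)=f(x)-f(\mu)-\langle\nabla f(\mu),x-\mu\rangle,\qquad B_f(\mu,R)=\{x\in C: d_f(x,\mu)\le R\}.$$
*The power function of the ball is $\pi(x)=d_f(x,\mu)-R$.*

Balls are convex and compact. The difference of two power functions is affine, a fact that underlies Bregman Voronoi diagrams [21]. We use three examples, each regarded inside the affine hull of its domain.

- The *KL-divergence* has $f(x)=\sum x_i\log x_i$ on histograms with $D+1$ bins.
- The *von Neumann divergence* has $f(x)=\operatorname{tr}(x\log x)$ on positive semidefinite matrices of trace one.
- The *Bernoulli divergence* has $f(x)=\sum (x_i\log x_i+(1-x_i)\log(1-x_i))$ on $[0,1]^D$.

The Bregman ball tree (BB-tree) was introduced in [8] and adapted to range search in [9]. Pham and Wagner [23] give Kd-tree pruning rules for decomposable divergences and leave the expected query time open. The guarantees in [1, 2] concern approximate nearest neighbors and depend on structural constants of the divergence.

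Our containment results have two precedents in optimization. Beck [7] exploited hidden convexity to enclose an intersection of few Euclidean balls in a ball. Hillestad and Jacobsen [17] showed that a linear program over a polytope with one reverse convex constraint has an optimum on an edge. Edges play the same role in our KL test.

Worst-case bounds for exact search come from *lifting*, which turns balls into halfspaces of $\mathbb R^{D+1}$ [10, 21]. Chan's partition tree [11] then gives linear space and query time $O(n^{1-1/(D+1)})$. For semialgebraic ranges of constant complexity, Agarwal, Matoušek and Sharir [4] obtain $O(n^{1-1/D}\log^{O(1)}n)$, but this class does not include the KL-balls.

For general $f$, the exponent $1-1/D$ can be approached with known tools. One can insert the zone bound for convex surfaces [6] into the method of [3, 18], at the price of a factor that grows with $n$. Spanning paths [13] also give this exponent if the time to locate the pieces of the answer is not charged. Our contribution is the bound $O(n^{1-1/D})$ on the full query time, with no extra factor, uniformly over all generators. If the $k$ points in range must be listed and $k$ is small, halfspace reporting [19] remains faster. It takes $O(n^{1-1/\lceil D/2\rceil}\log^{O(1)}n+k)$ time and $O(n\log\log n)$ space.

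## 3 Range search with BB-trees and simplex trees

In the trees we consider, each node owns a non-empty set of database points. The root owns all of them, and the children of a node partition its set. We store the points in leaf order, so that each node owns an interval of an array. A node may also store the count or the total weight of its points.

A node of a BB-tree stores a ball containing its points. For the second kind of tree, lift each database point $x$ to $\hat x=(x,f(x))\in\mathbb R^{D+1}$. A node of a *simplex tree* stores $D+2$ *corners* whose convex hull contains its lifted points.

### 3.1 Search algorithm

Let the query be $B_f(q,\gamma)$. The search visits the root first. If all points of a visited node are certified to be in range, it outputs the node (*inclusion*). If all are certified to be out of range, it drops the node (*exclusion*). Otherwise it *opens* the node, which means visiting all its children or, at a leaf, testing its points.

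In a BB-tree, the certificate for inclusion is containment of balls. As in [9], we treat a *line search* as a primitive. It finds a root of a monotone function, or the minimum of a convex function, of one variable.

**Theorem 1.** *Let $A$ be the intersection of $m\ge1$ balls with power functions $\pi_i$. Let $U$ be the union of $k\ge1$ balls with power functions $\pi_j'$, all for the same generator. Put*
$$Q=\{x\in C:\ \pi_j'(x)>\pi_i(x)\text{ for all }i,j\},$$
*a subset of $C$ defined by linear inequalities.*

*(a) $A\subset U$ if and only if $Q\cap A=\emptyset$ or $Q\subset U$.*

*(b) If $A\subset\operatorname{int}C$ and $m+k\le D+1$, then $A\subset U$ if and only if $Q\cap A=\emptyset$. This is a convex feasibility problem.*

*(c) Containment of one KL-ball in another is decided either by one line search with $O(D)$ operations per step, or by $O(D\log D)$ arithmetic operations, comparisons and logarithms. Containment of one von Neumann ball in another is decided by one line search, with $O(1)$ eigendecompositions beforehand and per step.*

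*(d) Containment of one Bernoulli ball in another is coNP-hard when $D$ is part of the input and the centers and radii are rationals written in binary.*

In a simplex tree, the search first forms the affine function
$$h(x,z)=z-f(q)-\langle\nabla f(q),x-q\rangle-\gamma,$$
so that $h(\hat x)=d_f(x,q)-\gamma$. It includes a node if $h\le0$ at all corners, and excludes it if $h>0$ at all corners. We measure time on the real RAM and take the values $f(x)$ at database points, $f(q)$ and $\nabla f(q)$ as given.

**Theorem 2.** *Fix $D\ge2$.*

*(a) For every generator and every database of $n$ points in $C$, there is a simplex tree of size $O(n)$ on which every query takes $O(n^{1-1/D})$ time. The search returns the exact answer as a disjoint union of array intervals, together with its count or total weight. The constants depend only on $D$.*

*(b) If no $D+2$ lifted points lie on a hyperplane, such a tree can be built in expected time $O(n^{1+\varepsilon})$ for any fixed $\varepsilon>0$. All constants then depend on $D$ and $\varepsilon$.*

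*(c) For every generator and every $n=m^D$ with $m\ge2$, there is a database on which any tree, with any correct certificates, needs at least $n^{1-1/D}/D$ node visits and point tests for some query.*

Section 4 proves Theorem 1 and Section 5 proves Theorem 2.

## 4 Computation of ball containment

### 4.1 The general criterion

*Proof of Theorem 1(a).* Suppose $x\in A\setminus U$. Then $\pi_j'(x)>0\ge\pi_i(x)$ for all $i,j$. So $x$ lies in both $Q\cap A$ and $Q\setminus U$, and both alternatives fail.

Conversely, suppose that $z\in Q\cap A$ and $y\in Q\setminus U$. Let $\pi=\max_i\pi_i$. If $\pi(y)\le0$, then $y\in A\setminus U$. Otherwise the segment from $z$ to $y$ contains a point $x$ with $\pi(x)=0$. Since $Q$ is convex, $x\in Q$, and so $\pi_j'(x)>0$ for every $j$. Hence $x\in A\setminus U$. $\square$

*Proof of Theorem 1(b).* By (a), it suffices to take $z\in Q\cap A$ and produce a point of $A\setminus U$. We look for a direction $u$ along which all the affine functions $\pi_i-\pi_1$ and $\pi_j'-\pi_1'$ are constant. This imposes $m+k-2\le D-1$ homogeneous linear equations, so some $u\ne0$ works. Choose its sign so that $\pi_1'-\pi_1$ is non-decreasing along $u$. Then every $\pi'_j-\pi_i$ is non-decreasing along $u$.

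Let $x$ be the last point of the compact set $A$ on the ray from $z$ in direction $u$. Then $x\in Q$. Since $x\in\operatorname{int}C$, continuity forces $\max_i\pi_i(x)=0$. Thus $x\notin U$. $\square$

For the rest of the section we consider two balls $B=B_f(\mu,R)$ and $B'=B_f(q,\gamma)$. Write
$$g=d_f(\cdot,\mu),\qquad \ell=d_f(\cdot,q)-g,\qquad \sigma=\gamma-R.$$
Then $\ell$ is affine with gradient $\nabla f(\mu)-\nabla f(q)$, and $Q=\{x\in C:\ell(x)>\sigma\}$.

If $B\subset\operatorname{int}C$, part (b) applied for all $\gamma$ gives $\max_B d_f(\cdot,q)=R+\max_B\ell$. A maximizer $x$ of $d_f(\cdot,q)$ on $B$ therefore maximizes $\ell$ on $B$. For $\mu\neq q$, the optimality condition of this convex program is
$$\nabla f(x)=\nabla f(\mu)+t\,(\nabla f(\mu)-\nabla f(q))\quad\text{for some }t>0.$$
This is the conclusion of [9, Claim 1], obtained without second derivatives.

### 4.2 Balls that reach the boundary

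Now let $C$ be compact. For $t\ge0$, let $x_t$ minimize $g-t\ell$ on $C$. Let $z$ minimize $g$ among the maximizers of $\ell$ on $C$. These points are unique by strict convexity.

**Claim 1.** *The function $t\mapsto g(x_t)$ is continuous and non-decreasing.*

*(i) If $R<g(z)$, then $g(x_t)=R$ for some $t>0$, and $B\subset B'$ if and only if $x_t\in B'$.*

*(ii) If $R\ge g(z)$, then $B\subset B'$ if and only if $Q$ is empty or $B'$ contains every extreme point of $\bar Q=\{x\in C:\ell(x)\ge\sigma\}$.*

*Proof.* Uniqueness and compactness make $x_t$ continuous in $t$. For $t<t'$, adding the two optimality inequalities gives $\ell(x_{t'})\ge\ell(x_t)$. Optimality of $x_t$ then gives $g(x_{t'})-g(x_t)\ge t(\ell(x_{t'})-\ell(x_t))\ge0$.

We have $x_0=\mu$ and $g(x_t)+t(\ell(z)-\ell(x_t))\le g(z)$. So every limit point of $x_t$ as $t\to\infty$ maximizes $\ell$ and has $g\le g(z)$. Hence $x_t\to z$.

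In case (i), the required $t$ exists by continuity. For $x\in B$ we have $t(\ell(x_t)-\ell(x))\ge R-g(x)\ge0$. Thus $x_t$ maximizes both $g$ and $\ell$ on $B$, and so it maximizes their sum $d_f(\cdot,q)$.

In case (ii), $z\in B$. If $Q$ is empty, Theorem 1(a) gives containment. Otherwise $z\in Q\cap B$, and Theorem 1(a) says that $B\subset B'$ exactly when $Q\subset B'$. Now $\bar Q$ is the closure of $Q$ and is compact and convex, while $B'$ is closed and convex. So it suffices to check the extreme points of $\bar Q$. $\square$

*Proof of Theorem 1(c).* **KL-divergence.** Here $\ell(x)=\sum x_i\log(\mu_i/q_i)$. The histogram $x_t$ is proportional to $(\mu_i(\mu_i/q_i)^t)_i$, and $z$ is $\mu$ conditioned on the bins that maximize $\mu_i/q_i$. We can therefore tell which case of Claim 1 applies in $O(D)$ operations. Case (i) is one line search.

For case (ii), put $b_i=\log(\mu_i/q_i)-\sigma$. If no $b_i$ is positive, $Q$ is empty. Otherwise $\bar Q$ has two kinds of extreme points. The first are the unit vectors $e_i$ with $b_i\ge0$, for which we check $-\log q_i\le\gamma$. The second are the points
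$$y_{ij}=\frac{u_ie_i+u_je_j}{u_i+u_j},\qquad b_i>0>b_j,\qquad\text{where } u_i=1/|b_i|.$$
Since $\ell(y_{ij})=\sigma$, we have $y_{ij}\in B'$ if and only if $g(y_{ij})\le R$. With $\alpha_i=u_i(\log(u_i/\mu_i)-R)$, this inequality reads
$$M_{ij}:=(u_i+u_j)\log(u_i+u_j)-\alpha_i-\alpha_j\ \ge\ 0.$$
Sort the rows by increasing $u_i$ and the columns by decreasing $u_j$. Convexity of $u\log u$ gives $M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}$ for $i<i'$ and $j<j'$. For a matrix with this Monge property, the algorithm of [5] finds all row minima using a number of operations and entry evaluations linear in the number of rows plus columns. The total cost is $O(D\log D)$.

**Von Neumann divergence.** Here $\ell(x)=\operatorname{tr}(xL)$ with $L=\log\mu-\log q$. By the Gibbs variational principle, $x_t$ is proportional to $\exp(\log\mu+tL)$. Likewise $z$ is supported on the top eigenspace of $L$, where it is proportional to the exponential of the compression of $\log\mu$. Case (i) is again one line search.

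In case (ii), $Q$ is empty unless $\lambda_{\max}(L)>\sigma$, so assume this. We use the standard rank reduction argument [22]. If $x\in\bar Q$ has rank at least two, the self-adjoint matrices supported on its range form a real space of dimension at least three. This space contains some $Z\ne0$ with $\operatorname{tr}Z=\operatorname{tr}(ZL)=0$. Then $x\pm\eta Z\in\bar Q$ for small $\eta$, so $x$ is not extreme.

Extreme points therefore have rank one, and there $d_f(x,q)=-\operatorname{tr}(x\log q)$. Both sides are convex in $x$, so they have the same maximum on $\bar Q$. By Lagrange duality, which applies because $Q\neq\emptyset$, that maximum is
$$\min_{\lambda\ge0}\ \lambda_{\max}\big(-\log q+\lambda(L-\sigma I)\big).$$
One line search computes this value, and we compare it with $\gamma$. $\square$

### 4.3 A hard case

*Proof of Theorem 1(d).* Take an instance of Subset Sum with positive integers $c_1,\dots,c_D$ and target $T\ge1$. Put $N=\max c_i$, $\delta=1/(15N)$ and $S(x)=(\langle c,x\rangle-T)/N$. Define
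$$\mu_i=\frac1{1+e^{c_i/N}},\qquad R=\frac TN+\delta-\sum_i\log(1-\mu_i),$$
$$q_i=\frac1{1+e^{c_i/(2N)}},\qquad \gamma=\frac T{2N}-\delta-\sum_i\log(1-q_i).$$
The radii are positive. The power functions of $B$ and $B'$ are $f+S-\delta$ and $f+S/2+\delta$. Both centers lie in $[1/4,1/2]^D$. So in polynomial time we can round centers and radii to rationals while changing each power function by less than $\delta$ throughout the cube.

If $v\in\{0,1\}^D$ has $\langle c,v\rangle=T$, then $f(v)=S(v)=0$, and $v\in B\setminus B'$.

Conversely, let $x\in B\setminus B'$. Then $f(x)+S(x)<2\delta$ and $f(x)+S(x)/2>-2\delta$. Together with $f\le0$, these give $f(x)>-6\delta$ and $|S(x)|<8\delta$. Let $v$ be a vertex of the cube nearest to $x$. The binary entropy of $x_i$ is at least $\min(x_i,1-x_i)$, so $\|x-v\|_1\le-f(x)<6\delta$. Hence $|S(v)|<14\delta<1/N$. By integrality, $\langle c,v\rangle=T$.

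So $B\subset B'$ exactly when the instance has no solution. $\square$

## 5 Worst-case query time

### 5.1 Lower bounds

We begin with the reason for changing the shape of the cells.

**Claim 2.** *Let $D\ge2$. For every generator and every $n$, there are $n$ points and a query containing none of them with the following property. Any tree that prunes by comparing the query ball with convex cells in $\mathbb R^D$ makes at least $n$ node visits and point tests.*

*Proof.* Fix $q\in\operatorname{int}C$. For small $R>0$, every ray from $q$ meets the set $\{d_f(\cdot,q)=R\}$, so we can choose $n$ distinct points on it. By strict convexity, there is $\gamma<R$ such that $B_f(q,\gamma)$ contains the midpoint of every pair of them. This ball contains no database point, yet it meets every convex cell holding two of them. Every node with at least two points is therefore opened. $\square$

This applies to BB-trees, Kd-trees and R-trees. For arbitrary trees we adapt the classical grid example for hyperplane crossings (compare [13]).

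*Proof of Theorem 2(c).* Fix a closed Euclidean ball in $\operatorname{int}C$ with center $x_0$. For small $c>0$, the function $d_f(x,x_0)+c\langle e_i,x-x_0\rangle$ vanishes at $x_0$ and is positive on the boundary of the ball. So it has an interior minimizer $q_i$, and $\nabla f(x_0)-\nabla f(q_i)=ce_i$. For $z\in\{1,\dots,m\}^D$ we get
$$d_f(x_0+\eta z,q_i)=d_f(x_0,q_i)+c\eta z_i+o(\eta).$$
Take the points $x_0+\eta z$, for small $\eta>0$, as the database. Each of the $D(m-1)$ sets $\{z_i\le j\}$ with $1\le j<m$ is then the answer to a query. Any two points are separated by one of these queries.

Regard the individual points as additional leaves. For each point, take the highest node that owns it alone. Some query separates two points of that node's parent. This query opens the parent and all its ancestors, so it visits the node. Thus fewer than $Dm$ queries together visit $n$ distinct nodes. $\square$

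### 5.2 Refining a simplex

Put $d=D+1$. By strict convexity, distinct lifted points are in *convex position*: each is a vertex of their convex hull. This is the only property of $f$ that the upper bound uses.

We use four published results. Their constants depend only on the dimension.

- **Zone theorem** [15]. In an arrangement of $s$ hyperplanes in $\mathbb R^D$, the vertex counts of the cells with a facet on any one given hyperplane sum to $O(s^{D-1})$.
- **Outer zone theorem** [24, Theorem 1]. Let $K\subset\mathbb R^d$ be closed and convex. In an arrangement of $s$ hyperplanes, the cells whose interiors meet $\partial K$ have $O(s^{d-1})$ vertices outside $K$.
- **Net theorem** [16]. Fix a distribution on finitely many hyperplanes and $0<\eta\le1/2$. With probability at least $3/4$, a sample of $O(\eta^{-1}\log\eta^{-1})$ independent draws meets every open simplex that a single draw meets with probability greater than $\eta$.
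- **Cutting lemma** [12]. Given $n$ hyperplanes in $\mathbb R^d$ and $1\le r\le n$, a $d$-simplex can be subdivided in time $O(nr^{d-1})$ into $O(r^d)$ simplices, the interior of each meeting at most $n/r$ of the hyperplanes.

Until the final proof, $P\subset\mathbb R^d$ is a set of $n>d$ points in convex position, with no $d+1$ on a hyperplane. Let $K=\operatorname{conv}P$, so that $P\subset\partial K$. Call a finite set of hyperplanes *generic* if:

- any $j\le d$ of them meet in a flat of dimension $d-j$, and no $d+1$ share a point;
- none contains a point of $P$;
- no $d$ of them meet on $\partial K$, and the line formed by any $D$ of them meets $\partial K$ at most twice.

A random perturbation of any size achieves these conditions with probability one. Fix a non-empty generic set $H$. A closed $d$-simplex is *admissible* if it contains a point of $P$ and its facet hyperplanes, added to $H$, again form a generic set.

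Chazelle [12] and Chan [11] exploit the fact that a simplex containing few vertices of an arrangement is cheap to subdivide. We need a version in which the exponent is $D$ rather than $d$. It uses two kinds of obstruction in place of vertices.

**Claim 3.** *Let $\Delta$ be admissible and let $S\subset H$ have at most $s$ members, where $s\ge1$. Suppose that no $D$ members of $S$ share a point of $\Delta\cap\partial K$, and that no $d$ members share a point of $\Delta\setminus K$. Then $P\cap\Delta$ is covered by $O(s^{D-1/d})$ disjoint open simplices that lie in $\Delta$ and meet no member of $S$.*

*Proof.* The hyperplanes of $S$ cut $\Delta$ into closed cells. These are cells of the simple arrangement formed by $S$ and the facet hyperplanes of $\Delta$. Call a cell *active* if it meets $\partial K$.

*There are $O(s^{D-1})$ active cells.* In an active cell, take a face $F$ of least dimension that meets $\partial K$. By genericity, $F$ is not a vertex.

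If $F$ is an edge, its line is formed by $D$ hyperplanes, and by hypothesis one of them bounds $\Delta$. There are $O(s^{D-1})$ such lines, each with at most two edges meeting $\partial K$.

If $\dim F\ge2$, the relative boundary of $F$ is connected and misses $\partial K$. It cannot lie in $\operatorname{int}K$, since then $F$ would. So it lies outside $K$. The convex set $K\cap\operatorname{aff}F$ meets $F$ but not its relative boundary, and hence lies in the relative interior of $F$. Thus the flat $\operatorname{aff}F$ determines $F$. There are $O(s^{d-2})=O(s^{D-1})$ flats of dimension at least two. Each face belongs to at most $2^d$ cells, which proves the count.

*There are $O(s^{D-1/d})$ pairs of an active cell and one of its vertices on $\partial\Delta$.* Fix a facet $\Phi$ of $\Delta$. By simplicity, a cell with a vertex on $\Phi$ has a facet $c$ on $\Phi$. This $c$ is a cell of the $D$-dimensional arrangement induced on $\operatorname{aff}\Phi$, and distinct cells give distinct $c$.

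Let $c$ have $\phi(c)$ facets and $v(c)$ vertices. Summing the zone theorem over the at most $s+d$ induced hyperplanes gives $\sum_c\phi(c)v(c)=O(s^D)$. So those $c$ with $\phi(c)>s^{1/d}$ have $O(s^{D-1/d})$ vertices in total. Each remaining $c$ has at most $\phi(c)^D\le s^{1-1/d}$ vertices, and only $O(s^{D-1})$ of them come from active cells.

*The cover.* For every face $F$, choose a point $p_F$ in its relative interior, taking $p_F\in\operatorname{int}K$ whenever $F$ meets $\operatorname{int}K$. The simplices $\operatorname{conv}(p_{F_0},\dots,p_{F_d})$, over all chains $F_0\subset\dots\subset F_d$ with $\dim F_i=i$, triangulate $\Delta$. Each point of $P\cap\Delta$ is interior to a cell. By choosing the points $p_{F_d}$ last, outside finitely many hyperplanes, we ensure that it is interior to one of these simplices.

Keep the interiors of the simplices that contain a point of $P$. For a kept chain, $F_d$ is active. Moreover $F_0\notin\operatorname{int}K$. Otherwise every $p_{F_i}$, and hence the whole simplex, would lie in $\operatorname{int}K$ and miss $P$. By genericity $F_0\notin K$, so the second hypothesis places $F_0$ on $\partial\Delta$. Each pair $(F_0,F_d)$ belongs to $d!$ chains, and the previous count finishes the proof. $\square$

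Let $w$ be a probability distribution on $H$. For a set $Z\subset\mathbb R^d$, write $w(Z)$ for the total weight of the hyperplanes meeting $Z$. The next claim shows that the two obstructions cannot be common in many heavy simplices at once.

**Claim 4.** *There are an integer $a\ge4$ and a constant $A_0$, depending only on $D$, such that the following holds with $\beta=a^D$. For every $w$, any $i\ge1$ pairwise disjoint admissible simplices include a simplex $\Delta$ that is*

- *light: $w(\Delta)\le A_0\,i^{-1/D}$; or*
- *refinable: $P\cap\Delta$ is covered by at most $\beta/2$ disjoint open simplices $\tau\subset\Delta$, each with $w(\tau)\le w(\Delta)/(16a)$.*

*Proof.* Let $s=O(a\log a)$ be the sample size in the net theorem for $\eta=1/(16a)$. Fix $a$ so large that the bound $O(s^{D-1/d})$ of Claim 3 is at most $a^D/2$. From now on $a$ and $s$ are constants.

Give a subset $T\subset H$ the mass $\prod_{h\in T}w(h)$. Let $X(\Delta)$ be the total mass of the $D$-subsets whose line meets $\Delta\cap\partial K$. Let $Y(\Delta)$ be the total mass of the $d$-subsets whose common point lies in $\Delta\setminus K$. A line meets $\partial K$ at most twice and the simplices are disjoint, so
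$$\sum_\Delta X(\Delta)\le2.\tag{1}$$

Next we show, by a sampling argument in the style of Clarkson and Shor [14], that
$$\sum_{\Delta:\,w(\Delta)\le\eta}Y(\Delta)=O(\eta)\qquad(0<\eta\le1).\tag{2}$$
Select each $h\in H$ independently with probability $1-e^{-w(h)/\eta}$. The number selected is stochastically dominated by a Poisson variable of mean $1/\eta\ge1$, so its $D$th moment is $O(\eta^{-D})$.

Let $T$ contribute to $Y(\Delta)$, where $w(\Delta)\le\eta$. Each $h\in T$ meets $\Delta$, so $w(h)\le\eta$, and $h$ is selected with probability at least $w(h)/(2\eta)$. Independently, with probability at least $1/e$, no other hyperplane meeting $\Delta$ is selected. When all this happens, the common point of $T$ is a vertex of the sample cell containing any given point of $P\cap\Delta$. It lies outside $K$, so the outer zone theorem counts it. Each $T$ contributes to at most one $\Delta$. Taking expectations gives
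$$e^{-1}(2\eta)^{-d}\sum_{\Delta:\,w(\Delta)\le\eta}Y(\Delta)=O(\eta^{-D}),$$
which is (2).

Call $\Delta$ *rich* if
$$X(\Delta)>\tfrac14\big(w(\Delta)/s\big)^D\quad\text{or}\quad Y(\Delta)>\tfrac14\big(w(\Delta)/s\big)^d.$$
By (1) and (2), only $O(\eta^{-D})$ rich simplices have $\eta/2<w(\Delta)\le\eta$. Summing over dyadic $\eta$, we find a constant $c$ such that, for every $\theta>0$, at most $c\theta^{-D}$ rich simplices have weight greater than $\theta$. Put $A_0=(2c)^{1/D}$. Then at most $i/2$ simplices are rich without being light.

So if none of the simplices is light, some $\Delta$ has positive weight and is not rich. Draw $s$ hyperplanes from $w$ conditioned on meeting $\Delta$. By the union bound, the two hypotheses of Claim 3 fail with probabilities at most
$$s^DX(\Delta)/w(\Delta)^D\le\tfrac14\quad\text{and}\quad s^dY(\Delta)/w(\Delta)^d\le\tfrac14.$$
The conclusion of the net theorem fails with probability at most $1/4$. With probability at least $1/4$ nothing fails, and then the cover of Claim 3 shows that $\Delta$ is refinable. $\square$

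### 5.3 Building the tree

We need a balancing operation. Suppose an open simplex contains $m\ge1$ points of $P$, and let $u\ge1$ be an integer. Then it contains $\lceil m/u\rceil$ disjoint admissible simplices that cover these points, with at most $u$ points in each.

To see this, shrink and perturb the simplex so that a hyperplane rotating about one of its $(d-2)$-faces meets the points one at a time. Cut along such a hyperplane after every $u$ points. The pieces are simplices. Finally, shrink and perturb each piece while keeping its points inside.

The tree is built level by level with multiplicative weights, following the plan of Chan [11].

**Claim 5.** *Let $b,J\ge1$ be integers with $n\le b\beta^J$. There is a simplex tree on $P$ of depth $J$ in which each node has at most $2\beta$ children. Level $j$ consists of at most $2\beta^j$ disjoint admissible simplices, each owning at most $b\beta^{J-j}$ points. The total number of simplices met by any $h\in H$ is*
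$$O\big(a^{J(D-1)}(1+2^{-J}\log|H|)\big).$$

*Proof.* The root is an admissible simplex containing $P$. Suppose level $j$ has been built. Let $\chi_j$ be the largest number of its simplices met by one member of $H$. Put $\kappa=\beta/(2a)=a^{D-1}/2\ge2$.

We process the simplices of level $j$ one at a time. At any moment, let $u(h)$ count the unprocessed simplices met by $h$. Let $\lambda(h)$ count the simplices of level $j+1$ created so far that $h$ meets. Define
$$W(h)=\exp\frac{\lambda(h)+\kappa u(h)}{2\beta},\qquad W=\sum_{h\in H}W(h),\qquad w(h)=\frac{W(h)}W.$$
When $i$ simplices remain, choose $\Delta$ among them by Claim 4. If it is light, take its interior as a one-element cover. Otherwise take the cover that makes it refinable. Apply the balancing operation, with capacity $b\beta^{J-j-1}$, to each member of the cover that contains points. The results are the children of $\Delta$.

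There are at most $\beta/2+\beta\le2\beta$ children. The size of the whole new level is at most
$$\frac\beta2\cdot2\beta^j+\frac n{b\beta^{J-j-1}}\le2\beta^{j+1}.$$

If $h$ misses $\Delta$, this step leaves $W(h)$ unchanged. If $h$ meets $\Delta$ and $c$ of its children, then $W(h)$ is multiplied by
$$e^{(c-\kappa)/(2\beta)}\le1+\frac c\beta-\frac\kappa{4\beta}.$$
Here we used $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $W$ is multiplied by at most
$$1+\frac1\beta\sum_{\text{children }\Delta'}w(\Delta')-\frac{\kappa\,w(\Delta)}{4\beta}.$$
In the refinable case the sum is at most $2\beta w(\Delta)/(16a)=\kappa w(\Delta)/4$, so $W$ does not increase. In the light case the multiplier is at most $1+2w(\Delta)\le1+2A_0i^{-1/D}$.

At the start of the level, $W\le|H|e^{\kappa\chi_j/(2\beta)}$. At the end, $W\ge e^{\chi_{j+1}/(2\beta)}$. Taking logarithms gives
$$\chi_{j+1}\le\kappa\chi_j+2\beta\log|H|+4A_0\beta\sum_{i\le2\beta^j}i^{-1/D}=\kappa\chi_j+O\big(\log|H|+a^{j(D-1)}\big).$$
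Since $\chi_0\le1$ and $\kappa=a^{D-1}/2\ge2$, we get $\chi_j=O(a^{j(D-1)}+\kappa^j\log|H|)$. Summing over $j\le J$ finishes the proof. $\square$

To control all queries, we choose $H$ to be a *test set*, an idea from [18]. We identify a non-constant affine function with its zero set when convenient.

**Claim 6.** *For $1\le r\le n$, there is a generic set $H$ of $O(r^d)$ affine functions with the following property. Every affine function is a non-negative combination of some $g_0,\dots,g_d\in H$ such that $g_0(p),\dots,g_d(p)$ have a common sign for all but $n/r+d(d+1)$ points $p\in P$.*

*Proof.* Affine functions form a space $\mathbb R^{d+1}$, in which each $p\in P$ defines the hyperplane $p^*=\{g:g(p)=0\}$. Apply the cutting lemma to these hyperplanes within each facet of the unit cross-polytope. This gives $O(r^d)$ simplices whose cones cover $\mathbb R^{d+1}$.

Fix one of these simplices. At most $n/r$ of the $p^*$ meet its relative interior. Each of its $d+1$ vertices is a non-zero function, and so vanishes at no more than $d$ points of $P$. At every other $p$, the vertices have a common strict sign. Enlarge the simplex slightly and perturb its vertices generically, so that these signs persist and the new cone contains the old one. Let $H$ consist of all the resulting vertices. $\square$

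**Claim 7.** *Let $b\ge b_0:=8\beta d(d+1)+1$ be an integer, let $t\ge1$, and suppose $n\le bt$. There is a simplex tree on $P$ with $O(t)$ nodes and at most $b$ points per leaf, in which the search with any affine function visits $O(t^{1-1/D})$ nodes. It can be built in expected time $O(t^cn\log n)$, where $c$ depends only on $D$.*

*Proof.* Any set of at most $b$ points is stored as a single leaf. So let $n>b$. Take $H$ from Claim 6 with $r=\lceil8\beta n/b\rceil$. Apply Claim 5 with the least $J$ such that $n\le b\beta^J$. Then $\beta^J<\beta n/b$ and $\log|H|=O(J)$. Each member of $H$ therefore meets $O(a^{J(D-1)})=O((n/b)^{1-1/D})$ simplices.

Discard the leaves with fewer than $b/(4\beta)$ points, along with their points and any nodes left empty. There were fewer than $2\beta n/b$ leaves, so fewer than $n/2$ points are discarded. Each remaining node owns at least $b/(4\beta)>n/r+d(d+1)$ points.

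Suppose the search with $h$ opens a node. Then $h$ is not identically zero, but it vanishes somewhere in the node's simplex. Take $g_0,\dots,g_d$ from Claim 6. They have a common sign at some point owned by the node. If none of them vanished in the simplex, they would keep this sign throughout it, and so would $h$. Hence some $g_i$ meets the simplex. It follows that $O((n/b)^{1-1/D})$ nodes are opened. Degrees are bounded, so the same bound holds for visited nodes.

Repeat the construction on the discarded points, with their own convex hull and test set, until at most $b$ remain. Any that remain form one more leaf. Attach all the trees to a common root. The number of points at least halves in each round, so the bounds on size and on visits sum geometrically.

It remains to bound the construction time. There are $O(t)$ processing steps and $|H|=O(t^d)$. In each step we first look for a light simplex. Failing that, we draw a sample for every unprocessed simplex, build the triangulation of Claim 3, and check directly whether the kept simplices make it refinable. We repeat until one check succeeds. By the proof of Claim 4, this takes at most four rounds in expectation.

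Each trial involves $O(1)$ faces $F$. With an interior point of $K$ as origin, $F$ meets $\operatorname{int}K$ exactly when
$$\min\Big\{\sum_{p\in P}\alpha_p:\ \alpha\ge0,\ \sum_{p\in P}\alpha_p\,p\in F\Big\}<1.$$
The dual of this linear program has $O(1)$ variables, so it is solved in $O(n)$ time [20]. A small move from an optimal point gives $p_F$. Balancing requires sorting, and the allowed sizes of the perturbations are found by scanning the points. Altogether the expected time is $O(t^cn\log n)$. $\square$

*Proof of Theorem 2(a) and (b).* Merge repeated database points and let $P$ be the set of lifts. Suppose first that no $d+1$ of them lie on a hyperplane. Claim 7 with $b=b_0$ and $t=n$ gives (a), since each visit and each leaf costs $O(1)$.

For (b), fix an integer $L>c/\varepsilon$ and put $t=\lceil n^{1/L}\rceil$. Apply Claim 7 with $b=b_0t^{L-1}$. Replace each leaf by the tree that Claim 7 gives for its points with $b=b_0t^{L-2}$, and continue down to $b=b_0$. Each of the $L$ stages multiplies the size by $O(t)$ and the number of visits by $O(t^{1-1/D})$. Since $t^L=O(n)$, the final bounds are $O(n)$ and $O(n^{1-1/D})$. The expected construction time is $O(t^cn\log n)=O(n^{1+\varepsilon})$.

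Finally we prove (a) for degenerate $P$. Convex position survives small perturbations. So there are sets $P_\nu\to P$ in general and convex position, each with a tree satisfying the bounds. All corners can be kept in a fixed bounded region. Passing to a subsequence, we may assume that the trees have the same shape and the same assignment of points to nodes, and that their corners converge. The limit is a simplex tree for $P$, possibly with flat simplices.

Given $h$, choose $\eta>0$ smaller than every positive value of $h$ at a limit corner. At each limit corner, $h-\eta$ is negative if $h\le0$ and positive if $h>0$. These strict signs persist at the corresponding corners for large $\nu$. The search with $h$ in the limit tree therefore visits the same nodes as the search with $h-\eta$ in the tree of $P_\nu$. There are $O(n^{1-1/D})$ of these. $\square$

The same upper bounds hold for reversed queries $\{x:d_f(q,x)\le\gamma\}$ on a database in $\operatorname{int}C$. One lifts $x$ to $(\nabla f(x),\langle x,\nabla f(x)\rangle-f(x))$. Then $d_f(q,x)$ is an affine function of the lift. For $q=x$, this function vanishes at the lift of $x$ and is positive at all other lifts, so the lifts are again in convex position.

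## 6 Conclusion

Containment of Bregman balls has an exact criterion that holds up to the boundary of the domain. Its cost depends on the extreme points of the domain cut by a halfspace. It is fast for histograms and density matrices, while the problem is coNP-hard for the Bernoulli divergence. In fixed dimension, every Bregman divergence admits a linear-size tree with query time $O(n^{1-1/D})$, which is optimal for search by inclusion and exclusion.

Several questions remain. Our hardness proof uses large integers, so it does not rule out efficient approximate containment tests. Our bound on construction time assumes general position, although the query bound does not. Our lower bound concerns pruning trees and not arbitrary data structures. We have run no experiments, and it would be useful to measure how much additional pruning the exact KL test gives on real histograms.
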